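# Approximating the most interesting correlation in a database: how close to trivial must it be?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for the set of items whose joint presence in a binary database is most surprising under an assumption of independence. For a quadratic measure of surprise, Jermaine's main theorem rules out approximation within $n^\varepsilon$ for some $\varepsilon>0$, where $n$ is the number of tuples. It assumes that NP has no deterministic quasipolynomial-time algorithms. Under the same assumption, we rule out the factor $n/2^{(\log n)^{2/3+\varepsilon}}$ for every $\varepsilon>0$. A factor of $n$ is trivially achievable. Our lower bound also holds for the loglikelihood ratio, and for the maximum edge biclique problem with $n$ vertices on each side. For that problem, the strongest earlier bound we know of is $n^{1-\varepsilon}$, and it rests on the Small Set Expansion Hypothesis.

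## 1. Introduction

A pattern in a database is surprising if it occurs often although independence predicts that it should be rare. Suppose that a shop records 1024 baskets. Bread is in half of them and butter is in a quarter. Each of ten baking ingredients is also in a quarter of the baskets. We might observe the following.

| Pattern | Probability $P$ under independence | Observed count | Count $\times\log_2(1/P)$ |
|---|---|---|---|
| Bread and butter | $2^{-3}$ | 200 | 600 |
| All ten ingredients | $2^{-20}$ | 40 | 800 |

The last column is the *quadratic score*, which Jermaine [1] introduced as a simplified form of the loglikelihood ratio [2]. It ranks the second pattern above the first, despite its lower count. This paper asks how close an efficient algorithm can come to the best score.

### 1.1. The problem with lopsided patterns

View the database as a bipartite graph that joins each basket to its items. A pattern and the baskets containing it form a biclique. If all items are equally frequent, the quadratic score is proportional to the number of edges in this biclique.

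A strong lower bound must therefore control bicliques of every shape. It is not enough to exclude those with two large sides. A few baskets sharing very many items can score well, and so can very many baskets sharing a few items.

### 1.2. Foundational questions

Write $\tilde P$ for deterministic time $2^{\mathrm{polylog}}$. Theorem 6.1 of [1] states that if $NP\not\subseteq\tilde P$, then the best quadratic score cannot be approximated within $n^\varepsilon$, for some unspecified $\varepsilon>0$. On the other hand, reporting the contents of the best single basket achieves a factor of $n$. Is there a useful guarantee between the two? Does the answer change for the loglikelihood ratio itself?

We show that, if $NP\not\subseteq\tilde P$, neither score can be approximated within

$$n/2^{(\log n)^{2/3+\varepsilon}}$$

for any $\varepsilon>0$. As in Theorem 6.1 of [1], patterns specify only the presence of items.

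### 1.3. Related work

Peeters [3] proved that finding a biclique with the most edges is NP-hard. Feige [4] obtained a polynomial inapproximability factor from a hypothesis about random 3SAT. Feige and Kogan [5] obtained $2^{(\log n)^\delta}$ from a subexponential-time assumption. Khot [6] introduced quasi-random probabilistically checkable proofs (PCPs) and derived a polynomial factor for balanced bicliques, assuming that NP has no randomized subexponential-time algorithms. Ambühl, Mastrolilli and Svensson [7] extended this to the edge version.

Bhangale et al. [8] reached $n^{1-\varepsilon}$ for balanced bicliques under a strengthened Unique Games Conjecture. The result closest to ours is due to Manurangsi [9], who proved $n^{1-\varepsilon}$ for both versions from the Small Set Expansion Hypothesis and $NP\not\subseteq BPP$. Our factor for the edge version is larger, our reduction is deterministic, and we use no hypothesis about expansion. A recent account of these problems is [10]. For comparison, Khot and Ponnuswami [11] proved the factor $n/2^{(\log n)^{3/4+\varepsilon}}$ for cliques in general graphs, under randomized quasipolynomial reductions.

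Our proof does not rely on the arguments of [1], but it borrows several ideas from elsewhere.

- The overall plan follows Khot [6]: start from a homogeneous algebraic problem and build a test that looks random on negative instances. Hair and Sahai [12] give a recent adaptation of his construction.
- The starting problem, Lemma A.1, is a rank gap due to Guruswami, Ren and Tang [13]. We include a short proof of the form we need.
- Minors are affine along rank-one directions. Mao [14] used this fact to construct high-dimensional expanders.
- We use the sum-check method [15] and the graph and hypergraph tests of Samorodnitsky and Trevisan [16], analyzed in the manner of Håstad and Wigderson [17]. Lemma A.4 is in the spirit of Peluse's degree lowering [18].
- The amplification by dispersers follows Zuckerman [19].

### 1.4. Paper organization and contributions

Section 2 fixes notation. Section 3 presents our main technical result, a set system of quasipolynomial size with a very large gap. Section 4 combines such systems at many scales to control lopsided bicliques. Section 5 gives the lower bound for correlation search, and Section 6 concludes. The proofs are in Appendix A.

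## 2. Notation

A database has $n$ tuples and $p$ binary attributes, each of which equals 1 in at least one tuple. Logarithms are to base 2. The first two definitions follow [1].

**Definition 1.** A *restricted subcube* $\varsigma$ requires the value 1 in each of $D(\varsigma)$ chosen attributes. $Obs(\varsigma)$ is the number of tuples that meet these requirements. $P(\varsigma)$ is the product of the relative frequencies of the chosen attributes.

For bread and butter, $D=2$, $Obs=200$ and $P=1/8$.

**Definition 2.** With $o=Obs(\varsigma)$ and $P=P(\varsigma)$, put

$$L_{Quad}(\varsigma)=o\log\frac1P,\qquad L_{Lik}(\varsigma)=o\log\frac{o}{nP}+(n-o)\log\frac{n-o}{n(1-P)}.$$

A term with coefficient zero is zero. We have chosen the signs so that both scores are nonnegative.

**Definition 3.** A *set system of length $m$* consists of a set $\Omega$ of $2^m$ points and a list of $2^m$ subsets of $\Omega$, called *blocks*. Points and blocks are both indexed by $\mathbb F_2^m$. Blocks may be empty or repeated. The *density* of $S\subseteq\Omega$ is $|S|/|\Omega|$.

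A *formula of size $N$* is a 3CNF formula with at most $N$ variables and at most $N$ clauses. We always take $N$ to be sufficiently large.

## 3. A set system that looks random

If each block consisted of $b^2$ independent random points, a fixed set of density $1/2$ would contain a given block with probability $2^{-b^2}$. The system below behaves in nearly this way for every set when the formula is unsatisfiable. When the formula is satisfiable, one sparse set contains far more blocks.

**Theorem 3.1.** *For every $\delta>0$ there is $c>0$ with the following property. Given a formula of size $N$ and an integer $b\ge\log N$, one can deterministically construct, in time $2^{O(m)}$, a set system of length $m=O((b\log N\log b)^3)$ such that:*

*(a) If the formula is satisfiable, some set of density at most $b^{-\log b}$ contains at least a $2^{-b^{1+\delta}}$ fraction of the blocks.*

*(b) If it is unsatisfiable, every set of density at most $1/2$ contains at most a $2^{-cb^2}$ fraction of the blocks.*

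Any greater length can also be obtained. Replace each point by equally many copies, in $\Omega$ and in the blocks, and repeat each block equally often.

## 4. Bicliques of every shape

To obtain a graph, let a vertex on one side name some points, and let a vertex on the other side name some blocks. Join the two if the points avoid the blocks.

For large $b$ the system has length about $b^3$. About $b$ blocks per vertex are needed to bring the fraction in Theorem 3.1(b) below $1/|\Omega|$. The fraction in Theorem 3.1(a) then becomes about $2^{-b^2}$. The relation between $b^2$ and $b^3$ is the source of our exponent $2/3$.

One system controls only those bicliques whose smaller side has size polynomially related to $|\Omega|$. We therefore use systems of geometrically increasing lengths, and apply each in both directions.

**Theorem 4.1.** *Fix $\varepsilon>0$ and put $g(n)=2^{(\log n)^{2/3+\varepsilon}}$. A deterministic quasipolynomial-time reduction maps each formula to a bipartite graph with $n$ vertices on each side such that:*

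*(a) If the formula is satisfiable, some biclique has at least $n/g(n)$ vertices on each side.*

*(b) If it is unsatisfiable, every biclique has at most $n\,g(n)$ edges.*

The gap is $n/g(n)^3$, and $\varepsilon$ is arbitrary. Hence, unless $NP\subseteq\tilde P$, the maximum edge biclique cannot be approximated within $n/2^{(\log n)^{2/3+\varepsilon}}$ in deterministic quasipolynomial time.

## 5. The quadratic score and the loglikelihood ratio

We can now state the improvement of Theorem 6.1 of [1].

**Theorem 5.1.** *Assume $NP\not\subseteq\tilde P$. Fix $0<\varepsilon<1/3$ and $0<\alpha\le1/2$, and let $L$ be either $L_{Quad}$ or $L_{Lik}$. No deterministic quasipolynomial-time algorithm always finds a restricted subcube $\varsigma$ with*

$$L(\varsigma)\ \ge\ \frac{2^{(\log n)^{2/3+\varepsilon}}}{n}\;L(\varsigma_{Opt}),$$

*where $\varsigma_{Opt}$ maximizes $L$ over restricted subcubes. This holds even for databases with $p\le n$ in which every attribute has relative frequency at most $\alpha$.*

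Bounding the frequencies makes search under the ratio and $\chi^2$ measures quasipolynomial [1]. The last sentence of the theorem shows that it gives no such help here. For the quadratic score, the leading factor $n$ cannot be increased.

**Observation 5.2.** *The maximum of $L_{Quad}$ over restricted subcubes can be approximated within a factor of $n$ in polynomial time.*

## 6. Conclusions

If $NP\not\subseteq\tilde P$, the best worst-case ratio of an efficient deterministic algorithm for the quadratic score is $n^{1-o(1)}$. Little can therefore be guaranteed beyond what inspecting single tuples already gives. Two questions are left by our proof.

- We do not know whether the exponent $2/3$ can be lowered. The best ratio reported in [10] for the maximum edge biclique is roughly $n/\log n$.
- Our reduction says nothing about subcubes that may also require the absence of items.

## Appendix A

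We use four published results. The objects in (F2)–(F4) are computable in polynomial time, measured in (F4) against the size of the output.

**(F1)** ([20, Theorem 1.5].) There is an absolute constant $\tau_0>0$ with the following property. Let $F$ be a field of size $Q$, and suppose that $A:F^m\to F$ agrees with each polynomial of degree at most $d$ on at most an $\epsilon$ fraction of the points. Then, on a random line, the best agreement of $A$ with a univariate polynomial of degree at most $d$ has expectation at most $\epsilon+2(d/Q)^{\tau_0}$.

**(F2)** (The extractors of [21].) For $\nu\ge2\mu$ there is a map $\mathrm{Ext}:\mathbb F_2^\nu\times[\nu^{O(1)}]\to\mathbb F_2^\mu$ such that $\{\mathrm{Ext}(v,j):v\in U,\text{ all }j\}$ has density at least $3/4$ whenever $|U|\ge2^{2\mu}$.

**(F3)** (The dispersers of [19].) There is an integer constant $A_0\ge8$ such that, for $s=s(\mu)\in[2^{-\mu},1/2]$, there is a map $\mathrm{Dis}:\mathbb F_2^{A_0\mu}\times[J]\to\mathbb F_2^\mu$ with $J=O(\mu/\log(1/s))$ for which $\mathrm{Dis}(U\times[J])$ has density at least $s$ whenever $|U|\ge2^{A_0\mu/4}$.

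**(F4)** ([22].) There is a multiset in $\mathbb F_2^\mu$ on which every nontrivial character has mean at most $\epsilon$ in absolute value. Its size is a power of two and is $O((\mu/\epsilon)^2)$.

We also use the Gowers norms [23]. For a real function $g$ on a finite abelian group,

$$\|g\|_{U^k}^{2^k}=\mathbb E_{a,h_1,\dots,h_k}\prod_{I\subseteq[k]}g(a+h_I),\qquad h_I=\sum_{i\in I}h_i .$$

In particular $\|g\|_{U^2}^4=\sum|\hat g|^4$. Let $a$ be uniform in the group and let each $a_i$ be uniform in a subgroup $H_i$. Suppose that $|g_i(a,a_1,\dots,a_k)|\le1$ and that $g_i$ does not depend on $a_i$. Then $k$ applications of Cauchy–Schwarz give the *box inequality*

$$\Big|\mathbb E\,g(a+a_1+\dots+a_k)\prod_i g_i\Big|^{2^k}\le\mathbb E_{a,\ h_i\in H_i}\prod_{I\subseteq[k]}g(a+h_I).$$

When every $H_i$ is the whole group, the same bound holds with $a$ omitted on the left.

### Proof of Theorem 3.1

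Fix an even integer $C>42/\delta$. Put $q=2^b$, $Q=q^b=2^{b^2}$ and $F=\mathbb F_Q$. Let $\mathrm{Tr}(z)=\sum_{j<b}z^{q^j}$ be the trace to $\mathbb F_q$, and let $\chi:F\to\{\pm1\}$ be the canonical additive character. Random choices are uniform and independent unless stated otherwise.

Call a quantity *negligible* if it is at most $Q^{-c'}$ for some $c'>0$ depending only on $C$. Multiplying by a polynomial in $b$ preserves negligibility.

#### Step 1: a rank gap

**Lemma A.1** (cf. [13]). *For some $r=O(\log N\log b)$ one can construct, in time $2^{O(r)}$, a space $\mathcal Y$ of $2^r\times2^r$ matrices over $F$, defined by homogeneous linear equations over $\mathbb F_2$, with the following properties. If the formula is satisfiable, $\mathcal Y$ contains $ff^T$ for a nonzero vector $f$ over $\mathbb F_2$. Otherwise every nonzero member of $\mathcal Y$ has rank at least $b$.*

**Proof.** Let $\mathcal P_k$ consist of the elements of degree at most $k$ in $F[x_1,\dots,x_N]/(x_i^2-x_i)$. Represent each clause by a polynomial $g\in\mathcal P_3$ over $\mathbb F_2$ that vanishes exactly on its satisfying assignments. Call a linear functional $y$ on $\mathcal P_{2j}$ *admissible* if $y(gw)=0$ for all clauses $g$ and all $w\in\mathcal P_{2j-3}$. Let $H(y)$ be the matrix of the form $y(ww')$ on $\mathcal P_j$, in the monomial basis.

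Take $j=\lceil\log b\rceil+1$. Let $\mathcal Y$ consist of the matrices $H(y)$ for admissible $y$, padded with zeros. Evaluation at a satisfying assignment gives $ff^T$.

For an unsatisfiable formula, we show by induction on $j$ that a nonzero admissible $y$ has $\operatorname{rank}H(y)\ge2^{j-1}$. This is clear for $j=1$. Let $j\ge2$. For $\beta\in\mathbb F_2$, the functional $y_{i,\beta}(w)=y((x_i+\beta)w)$ is admissible on $\mathcal P_{2j-2}$. Since $x_i$ and $x_i+1$ are orthogonal idempotents,

$$\operatorname{rank}H(y)\ge\operatorname{rank}H(y_{i,0})+\operatorname{rank}H(y_{i,1}).$$

If both functionals are nonzero for some $i$, induction applies.

Otherwise choose $\beta_i$ with $y_{i,\beta_i}=0$ for each $i$. Then $y(w)=y(1)w(\beta_1,\dots,\beta_N)$ on $\mathcal P_{2j-1}$. This assignment violates a clause, so $y(1)=0$ and $y$ vanishes on $\mathcal P_{2j-1}$. Hence $y$ is nonzero on some monomial of degree $2j$. The submatrix indexed by the degree-$j$ divisors of that monomial is nonzero exactly at complementary pairs. Its rank is $\binom{2j}{j}\ge2^{j-1}$. □

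#### Step 2: encoding by minors

Let $\mathbb M$ be the space of matrices $Z=(X|v)$ over $F$ with rows $0,\dots,2r$. Here $X=(X_1|X_2|X_3|X_4)$, each $X_i$ has $r$ columns, and $v$ is one column. Write $e_0,\dots,e_{2r}$ for the unit columns.

For $u\in\{0,1\}^r$, let $m_u(X_i)$ be the minor of $X_i$ on the rows $2k-1+u_k$, $k\in[r]$. Let $I_u$ have columns $e_{2k-1+u_k}$. Then $m_u(I_{u'})$ is 1 if $u=u'$ and is 0 otherwise. In particular, the $m_u$ are linearly independent.

Index the rows and columns of matrices in $\mathcal Y$ by $\{0,1\}^r$. Choose a linear projection $\Pi$ onto $\mathcal Y$, defined over $\mathbb F_2$. For a vector $f$ and a matrix $Y$, put

$$\tilde f(X_1)=\sum_u f_u\,m_u(X_1),\qquad \tilde Y(X_1,X_2)=\sum_{u,u'}Y_{uu'}\,m_u(X_1)m_{u'}(X_2),$$

$$\tilde\Pi(X)=\sum_{u_1,\dots,u_4}\Pi_{u_1u_2,\,u_3u_4}\prod_{i=1}^4m_{u_i}(X_i).$$

Let $X^{i,\beta}$ be $X$ with the $i$th column of $(X_3|X_4)$ replaced by the $i$th column of $(I_u|I_{u'})$, where the $i$th bit of $uu'$ is $\beta$. For a polynomial $G$ on $\mathbb M$, write $G_i(X)=G(X|e_i)$. Consider the following equations at a pair $(Z,z)\in\mathbb M\times F$:

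$$G(X|v)=\sum_{i=0}^{2r}v_iG_i(X),\tag{A.1}$$

$$G_{2r}(X)=\tilde\Pi(X)\,G_0(X_3|X_4|0|0),\tag{A.2}$$

$$G_{i-1}(X)=G_i(X^{i,0})+G_i(X^{i,1})\qquad(1\le i\le2r),\tag{A.3}$$

$$\sum_{j<b}z^{q^j}G_0\big(X_1^{(q^j)}\,|\,X_2\,|\,0\,|\,0\big)=0.\tag{A.4}$$

The powers of $X_1$ in (A.4) are entrywise.

Suppose that (A.1)–(A.3) hold as polynomial identities. Iterating (A.3) gives $G_0(X)=\sum_{u,u'}G_{2r}(X_1|X_2|I_u|I_{u'})$. By (A.2), $G_0(X)=\tilde Y(X_1,X_2)$, where $Y\in\mathcal Y$ is the image under $\Pi$ of the matrix $(G_0(I_u|I_{u'}|0|0))_{u,u'}$. If $Y=0$, the identities force $G=0$. Because the minors have coefficients in $\mathbb F_2$, the left side of (A.4) equals

$$\sum_{u,u'}\mathrm{Tr}(z\,m_u(X_1))\,Y_{uu'}\,m_{u'}(X_2).\tag{A.5}$$

Conversely, given $Y\in\mathcal Y$, set $G_{2r}=\tilde\Pi(X)\tilde Y(X_3,X_4)$, and define the other $G_i$ and $G$ by (A.3) and (A.1). Then $G_0=\tilde Y$, so (A.2) holds too. We call $G$ the *encoding* of $Y$. Its degree is at most $d=6r+1$.

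Each term of an encoding is a constant times an entry of $v$ times at most six minors, whose columns are constants or columns of $Z$. A minor is affine along any direction of rank at most one. Hence **an encoding has degree at most 7 along every such direction**.

**Lemma A.2.** *If the formula is unsatisfiable, every nonzero polynomial $G$ of degree at most $d$ satisfies (A.1)–(A.4) at a random $(Z,z)$ with probability at most $11r/Q$.*

**Proof.** If one of (A.1)–(A.3) is not an identity, apply the Schwartz–Zippel lemma with degree $d+4r\le11r$. Otherwise (A.5) applies with $\operatorname{rank}Y\ge b$.

The space $U=\{w\in\mathbb F_q^{2^r}:w^TY=0\}$ has codimension at least $b$, so $|U^\perp|\ge Q$. By orthogonality of characters, the vector $(\mathrm{Tr}(z\,m_u(X_1)))_u$ lies in $U$ with probability

$$\mathbb E_{f\in U^\perp}\,\mathbb E_{X_1,z}\,\chi(z\tilde f(X_1))=\mathbb E_{f\in U^\perp}\Pr[\tilde f(X_1)=0]\le(1+r)/Q.$$

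When it lies outside $U$, (A.5) is a nonzero polynomial of degree $r$ in $X_2$. The total probability is at most $(2r+1)/Q$. □

#### Step 3: locations and labels

Equations (A.1)–(A.4) are linear in the values $G(E(Z))$, where $E$ runs over a family $\mathcal E$ of $b+O(r)$ maps from $\mathbb M$ to itself. Inspection of these maps shows that each $E$ has an associated power of two $\sigma_E$ with the following property. Whenever $\operatorname{rank}\Delta\le1$, there are $\Delta',\Delta''$ of rank at most one with

$$E(Z+\tau\Delta)=E(Z)+\tau\Delta'+\tau^{\sigma_E}\Delta''\qquad(\tau\in F).\tag{A.6}$$

The last term is needed only for the maps in (A.4), where $\sigma_E=q^j$.

A *location* is a pair $x=(Z,R)$ with $Z\in\mathbb M$ and $R=(R_E)\in\mathbb M^{\mathcal E}$. It determines the parametrized planes

$$\gamma_{x,E}(s,t)=Z+s(E(Z)-Z)+t(R_E-Z).$$

A *label* is a tuple $\lambda=(\lambda_E)$ of bivariate polynomials of degree at most $d$. The labels form a vector space $V$, which we equip with the dot product of coefficients. Put $\mathrm{val}(\lambda)=(\lambda_E(0,1))_E\in F^{\mathcal E}$. A polynomial $G$ of degree at most $d$ gives the label $G|_x=(G\circ\gamma_{x,E})_E$.

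Let $\Lambda(Z,z)\subseteq V$ be the subspace defined by two conditions: all the values $\lambda_E(0,0)$ are equal, and (A.1)–(A.4) hold with $\lambda_E(1,0)$ in place of $G(E(Z))$. Call $\lambda$ *viable* at $x$ if $\lambda\ne0$ and

$$\Pr_z[\lambda\in\Lambda(Z,z)]\ge Q^{-1/2}.$$

A *reparametrization* $\rho=(s_E,t_E)_E$, with all $t_E\ne0$, acts by

$$x^\rho=\big(Z,(\gamma_{x,E}(s_E,t_E))_E\big),\qquad\lambda^\rho_E(s,t)=\lambda_E(s+ts_E,\,tt_E).$$

These maps form a group of bijections. They preserve each $\Lambda(Z,z)$, and $G|_{x^\rho}=(G|_x)^\rho$.

**Lemma A.3.** *Suppose that the formula is unsatisfiable. Let each location have a list $\mathcal L(x)$ of at most $\ell$ viable labels, where $\ell\ge1$ and $\mathcal L(x^\rho)=\mathcal L(x)^\rho$. There is an absolute $c_1>0$ such that, for every $A:\mathbb M^{\mathcal E}\to F^{\mathcal E}$,*

$$\Pr_{x=(Z,R)}\big[\mathrm{val}(\lambda)=A(R)\text{ for some }\lambda\in\mathcal L(x)\big]\le\ell Q^{-c_1}.$$

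**Proof.** Put $\epsilon=Q^{-1/8}$. Fix $E$ and all coordinates of $R$ except $R_E$, and regard the $E$-coordinate of $A$ as a function $A_E:\mathbb M\to F$. Let $\mathcal G_E$ be the set of polynomials of degree at most $d$ that agree with $A_E$ on at least an $\epsilon$ fraction of $\mathbb M$. Distinct polynomials agree on at most a $d/Q\le\epsilon^2/4$ fraction, so inclusion–exclusion gives $|\mathcal G_E|\le2/\epsilon$.

Call a point *explained* if some member of $\mathcal G_E$ agrees with $A_E$ there. Let $A'$ equal $A_E$ at unexplained points, and equal a fixed polynomial of degree $d+1$ at explained points. Every polynomial of degree at most $d$ agrees with $A'$ on at most an $\epsilon+(d+1)/Q\le2\epsilon$ fraction.

We bound two events over the choice of $(Z,R_E)$. A random reparametrization in coordinate $E$ does not change their probabilities.

1. *Some $\lambda\in\mathcal L(x)$ has $\lambda_E(0,1)=A'(R_E)$.* Reparametrize by $(0,t)$ with random $t\ne0$. The event becomes agreement of one of the $\ell$ polynomials $\lambda_E(0,t)$ with $A'$ at a random point, other than $Z$, of the line through $Z$ and $R_E$. By (F1), its probability is at most $4\ell(\epsilon+(d/Q)^{\tau_0})+1/Q$. The last term covers the case $R_E=Z$.

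2. *Some $\lambda\in\mathcal L(x)$ and $G\in\mathcal G_E$ have $\lambda_E\ne G\circ\gamma_{x,E}$, although the two agree at $(0,1)$.* Reparametrize by a random $(s,t)$ with $t\neq0$. Schwartz–Zippel bounds the probability by $\ell(2/\epsilon)(2d/Q)$.

Outside these events, $\lambda\in\mathcal L(x)$ and $\lambda_E(0,1)=A_E(R_E)$ imply that $\lambda_E=G\circ\gamma_{x,E}$ for some $G\in\mathcal G_E$. Take a union bound over $E$.

The set $\mathcal G=\bigcup_E\mathcal G_E$ has size at most $2|\mathcal E|/\epsilon$. It depends on $R$ but not on $Z$. Except with probability $|\mathcal G|^2d/Q$, its members take distinct values at $Z$. A viable label has all its values $\lambda_E(0,0)$ equal. So, outside the events considered so far, any $\lambda\in\mathcal L(x)$ with $\mathrm{val}(\lambda)=A(R)$ equals $G|_x$ for a single nonzero $G\in\mathcal G$.

By Lemma A.2 and Markov's inequality, some such $G|_x$ is viable with probability at most $|\mathcal G|\cdot11rQ^{-1/2}$. Adding the bounds proves the lemma. □

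#### Step 4: the blocks

The points of $\Omega$ are the pairs $(x,w)$ with $x$ a location and $w\in V$. Reparametrizations act on points by $(x,w)\mapsto(x^\rho,w^\rho)$, where $w^\rho$ is defined by $w^\rho\cdot\lambda^\rho=w\cdot\lambda$ for all $\lambda$.

Put $\kappa=\lceil b^{2/C}\rceil$ and $K=\kappa^C$, so that $b^2\le K=O(b^2)$. A block is specified by the following choices:

- a location $x=(Z,R)$, and two vectors whose outer product is a matrix $\Delta\in\mathbb M$;
- vectors $a_{i,j}\in F^2$ for $i\in[C]$ and $j\in[\kappa]$;
- an element $z\in F$, a vector $\omega\in F^{\mathcal E}$, and a linear map $W:F^3\to V$;
- vectors $y_j,y'_j\in F^3$ for $j\in[\kappa]^{C/2}$.

Let $w_0\in V$ satisfy $w_0\cdot\lambda=\omega\cdot\mathrm{val}(\lambda)$ for all $\lambda$. For $a=(\alpha,\beta)\in F^2$ with $\beta\ne0$, put

$$Z(a)=Z+(\alpha/\beta)\Delta,\qquad x(a)=(Z(a),R),\qquad\Lambda(a)=\Lambda(Z(a),\beta z).$$

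Let $T(a):V\to V$ multiply component $E$ by $\beta^{14+7\sigma_E}$. If $\beta=0$, define these four objects as for $a=(0,1)$.

For $t\in[\kappa]^C$, let $t^-$ and $t^+$ be its two halves, and put

$$a_t=\sum_{i=1}^Ca_{i,t_i},\qquad w_t=T(a_t)W(y_{t^-}+y'_{t^+})+w_0.$$

*Query $t$* is the coset $\{x(a_t)\}\times(w_t+\Lambda(a_t)^\perp)$. The block is the union of the $K$ queries and all their reparametrizations. If some $a_t$ has second coordinate zero, we instead make the block empty. This happens with probability at most $K/Q$.

Points and blocks are each described by $O(|\mathcal E|r^2+b)$ field elements, which is $O(b^3r^3)$ bits. After padding, this gives the stated length and running time.

#### Step 5: satisfiable formulas

Let $G\ne0$ be the encoding of $ff^T$. Put $h=\lceil\log^2b\rceil+1$, and fix an $\mathbb F_2$-linear surjection $\pi:F\to\mathbb F_2^h$. The set

$$S=\{(x,w):\pi(w\cdot G|_x)=0\}$$

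is invariant under reparametrization. Since $G|_x=0$ implies $G(Z)=0$, its density is at most $2^{-h}+d/Q\le b^{-\log b}$.

Fix $x$, $\Delta$ and all $a_{i,j},y_j,y'_j$, and suppose that the block is not empty. We impose homogeneous $\mathbb F_2$-linear conditions on $(z,\omega,W)$ that put every query inside $S$.

*Conditions on $z$.* Along $Z+\tau\Delta$, the value of $\tilde f(X_1)$ is $f_0+\tau f_1$ for some $f_0,f_1\in F$. By (A.5), $G|_{x(a)}\in\Lambda(a)$ whenever $\beta\ne0$ and $\mathrm{Tr}(z(\beta f_0+\alpha f_1))=0$. This trace is additive in $a$, so it suffices to make it vanish at every $a_{i,j}$. That takes $C\kappa b$ binary conditions. They make $w\cdot G|_{x(a_t)}$ constant on query $t$.

*Conditions on $\omega$.* The vector $\mathrm{val}(G|_{x(a)})=(G(R_E))_E$ does not depend on $a$. So $h$ conditions give $\pi(w_0\cdot G|_{x(a_t)})=0$ for all $t$.

*Conditions on $W$.* Put $\tau=\alpha/\beta$. By (A.6),

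$$\gamma_{x(a),E}(s,s')=\gamma_{x,E}(s,s')+\tau(1-s-s')\Delta+\tau s\Delta'+\tau^{\sigma_E}s\Delta''.$$

The encoding has degree at most 7 along each of these three directions. Hence the coefficients of $G\circ\gamma_{x(a),E}$ are linear combinations of the powers $\tau^{i+j\sigma_E}$ with $i\le14$ and $j\le7$. Applying $T(a)$ turns these powers into

$$\alpha^i\beta^{14-i}(\alpha^{\sigma_E})^j(\beta^{\sigma_E})^{7-j}.$$

Each of these is a product of 21 additive functions of $a$. Expanding $a_t=\sum_ia_{i,t_i}$ shows that all the vectors $T(a_t)G|_{x(a_t)}$ lie in an $\mathbb F_2$-space of dimension at most $(C\kappa)^{21}$. For each vector $\lambda$ of a basis of this space, and each $j$, require $\pi(Wy_j\cdot\lambda)=\pi(Wy'_j\cdot\lambda)=0$.

Since $T(a_t)$ is diagonal, the conditions on $W$ and $\omega$ give $\pi(w_t\cdot G|_{x(a_t)})=0$ for every $t$. The block then lies in $S$. The number of binary conditions is at most

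$$C\kappa b+h+2h\sqrt K(C\kappa)^{21}=O(b^{1+42/C}\log^2b)\le b^{1+\delta}.$$

This proves (a).

#### Step 6: unsatisfiable formulas

We need one more lemma.

**Lemma A.4.** *Suppose that $\psi:F^2\to[-1,1]$ satisfies $\psi(sa)=\psi(a)$ for all $s\ne0$. Then $\|\psi\|_{U^C}^{2^C}\le(\mathbb E\psi)^2+Q^{-c_2}$, where $c_2>0$ depends only on $C$.*

**Proof.** Let $g(a)=\prod_{j=1}^J\psi(a+v_j)$, with $J\le2^C$ and arbitrary $v_j\in F^2$. We first show that $|\hat g(\xi)|$ is negligible for $\xi\ne0$. Put $\vartheta(a,s)=\chi(\xi\cdot a/s)$ for $s\ne0$, and $\vartheta(a,0)=0$. Scale invariance gives

$$(1-1/Q)\,\hat g(\xi)=\mathbb E_{a,s}\,\vartheta(a,s)\prod_j\psi(a+sv_j).$$

In characteristic two, the $j$th factor is invariant under the subgroup $\{(hv_j,h):h\in F\}$. Apply the box inequality with these subgroups. In the resulting bound, the average over $a$ vanishes unless every $s+h_I$ is nonzero and

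$$\sum_{I\subseteq[J]}\frac1{s+h_I}=0.$$

The $h_I$ are distinct except with probability $2^J/Q$. When they are distinct, the sum is a nonzero rational function of $s$ with fewer than $2^J$ zeros. Therefore $|\hat g(\xi)|\le2(2^{J+1}/Q)^{2^{-J}}$.

Now take $g(a)=\prod_{I\subseteq[k]}\psi(a+h_I)$ with random $h_1,\dots,h_k\in F^2$. By Parseval's identity,

$$\|\psi\|_{U^{k+2}}^{2^{k+2}}=\mathbb E_h\sum_\xi\hat g(\xi)^4\le\mathbb E_h\,\hat g(0)^2+\max_{h,\ \xi\ne0}\hat g(\xi)^2 .$$

The first term on the right is $\|\psi\|_{U^{k+1}}^{2^{k+1}}$. Iterating over $k=0,\dots,C-2$ proves the lemma. □

The map $a\mapsto x(a)$ is scale invariant. For random $a$, the coefficient of $\Delta$ in $Z(a)$ is within total variation distance $1/Q$ of uniform. So, after decreasing $c_2$, every function $\psi$ from locations to $[-1,1]$ satisfies

$$\|\psi(x(\cdot))\|_{U^C}^{2^C}\le\big(\mathbb E_\tau\,\psi(Z+\tau\Delta,R)\big)^2+Q^{-c_2}.\tag{A.7}$$

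A nonzero linear form on $\mathbb M$ vanishes at $\Delta$ with probability at most $2/Q$. Fourier expansion therefore gives, for every $g:\mathbb M\to\mathbb R$,

$$\mathbb E_{Z,\Delta}\big(\mathbb E_\tau\,g(Z+\tau\Delta)\big)^2\le(\mathbb Eg)^2+(2/Q)\,\mathbb Eg^2.\tag{A.8}$$

Now let $S$ have density $\theta\le1/2$. Blocks are unions of orbits, so we may discard the orbits not wholly in $S$ and assume that $S$ is invariant. Write

$$1_S(x,w)=\sum_\lambda\hat S_x(\lambda)\chi(\lambda\cdot w),\qquad\theta_x=\hat S_x(0).$$

Then $\sum_\lambda\hat S_x(\lambda)^2\le1$ and $\hat S_{x^\rho}(\lambda^\rho)=\hat S_x(\lambda)$. The density of $S$ in query $t$ is

$$\phi_t=\sum_{\lambda\in\Lambda(a_t)}\hat S_{x(a_t)}(\lambda)\,\chi(\lambda\cdot w_t).$$

The fraction of blocks inside $S$ is at most $K/Q+\mathbb E\prod_t\phi_t$. Order the queries, and let $\Phi_t$ be the product of the $\phi_{t'}$ with $t'>t$. Telescoping gives

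$$\mathbb E\prod_t\phi_t\le2^{-K}+\sum_t\big|\mathbb E(\phi_t-\theta)\Phi_t\big|.$$

Since $2^{-K}\le1/Q$, it suffices to show that each term of the sum is negligible.

Fix $t$. Every other query omits one of $y_{t^-},y'_{t^+}$, and also omits one of $a_{1,t_1},\dots,a_{C,t_C}$. The box inequality thus applies in two ways, with all other choices fixed. The correlation of $\Phi_t$ with a function of $y_{t^-}+y'_{t^+}$ is at most the $U^2$ norm of that function. Its correlation with a function of $a_t$ is at most the $U^C$ norm.

Let $0<\eta<1$, and call $\lambda$ *large* at $x$ if $|\hat S_x(\lambda)|\ge\eta$. There are at most $\eta^{-2}$ large labels, and their coefficients have total absolute value at most $1/\eta$. We split $\phi_t-\theta$ into four parts and bound the correlation of each with $\Phi_t$.

*Part 1: the term $\theta_{x(a_t)}-\theta$.* Put $\bar\theta(R)=\mathbb E_Z\theta_{(Z,R)}$. By (A.7), (A.8) and Jensen's inequality, it suffices to show that $\bar\theta$ has negligible variance.

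Fix all coordinates except $R_E$. Let $g(R_E)$ be $\bar\theta$ minus its conditional mean. The points $R_E^s=Z+s(R_E-Z)$, for $s\ne0$, are uniform and pairwise independent. By invariance of $\theta_x$ and Cauchy–Schwarz,

$$\mathbb Eg^2=\mathbb E\,\theta_x\,g(R_E)=\mathbb E\big[\theta_x\,\mathbb E_{s\ne0}\,g(R_E^s)\big]\le\Big(\frac{\mathbb Eg^2}{Q-1}\Big)^{1/2}.$$

So $\mathbb Eg^2\le1/(Q-1)$. The Efron–Stein inequality gives $\operatorname{Var}\bar\theta\le|\mathcal E|/(Q-1)$.

*Part 2: nonzero labels that are not large.* This part has the form $g(W(y_{t^-}+y'_{t^+}))$, where $g:V\to\mathbb R$ depends neither on $W$ nor on the $y_j,y'_j$. Because $T(a_t)$ is invertible, $\|g\|_{U^2}^4\le\eta^2$. Also $|g|\le1+1/\eta\le2/\eta$.

Three random vectors in $F^3$ are linearly independent except with probability $3/Q$. In that case their images under $W$ are uniform and independent. Hence

$$\mathbb E_W\|g\circ W\|_{U^2}^4\le\eta^2+48\eta^{-4}/Q.$$

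The contribution of this part is at most the fourth root of the right side.

*Part 3: large nonzero labels that are not viable.* Given $x$, $\Delta$ and $a_t$, each such label belongs to $\Lambda(a_t)$ with probability less than $Q^{-1/2}$ over $z$. The contribution is at most $\eta^{-1}Q^{-1/2}$.

*Part 4: large viable labels.* These form lists as in Lemma A.3, with $\ell=\eta^{-2}$. Enumerate each list, so that this part splits into at most $\eta^{-2}$ terms, each given by a partial function $x\mapsto\lambda(x)$. Fix one of them. Put $\psi_\omega(x)=\chi(\omega\cdot\mathrm{val}\,\lambda(x))$ where $\lambda(x)$ is defined, and $\psi_\omega(x)=0$ elsewhere.

As a function of $a=a_t$, the term is $g_\omega(a)=\zeta(a)\psi_\omega(x(a))$, where $|\zeta|\le1$ and $\zeta$ does not depend on $\omega$. The average over $\omega$ of any product of values of $\psi_\omega$ is 0 or 1. Expanding the norm and then using (A.7), we get

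$$\mathbb E_\omega\|g_\omega\|_{U^C}^{2^C}\le\mathbb E_\omega\|\psi_\omega(x(\cdot))\|_{U^C}^{2^C}\le\sum_{o\in F^{\mathcal E}}\Pr_\tau[\mathrm{val}\,\lambda(Z+\tau\Delta,R)=o]^2+Q^{-c_2}.$$

By (A.8), the expectation of the last sum is at most

$$\mathbb E_R\max_o\Pr_Z[\mathrm{val}\,\lambda(Z,R)=o]+2/Q.$$

Lemma A.3 bounds this by $\eta^{-2}Q^{-c_1}+2/Q$. The whole part thus contributes at most

$$\eta^{-2}\big(\eta^{-2}Q^{-c_1}+2/Q+Q^{-c_2}\big)^{2^{-C}}.$$

Choose $\eta=Q^{-c_3}$, with $c_3>0$ sufficiently small in terms of $C$, $c_1$ and $c_2$. All four contributions are then negligible. Since $Q=2^{b^2}$, this proves (b). □

### Proof of Theorem 4.1

*Parameters.* Fix $0<\delta<\min(1/6,\varepsilon/2)$. Let $M$ be the least power of two that is at least $(\log N)^{3/\delta}$, and put $\nu=(A_0+1)M$. A *scale* is a power of two $\mu$ with $M^{2/3}\le\mu\le M$.

At scale $\mu$, put $b=\lfloor\mu^{1/3-\delta}\rfloor$ and $k=b^{1+\delta}$. Since $\mu^\delta\ge\log^2N$, we have $b\ge\log N$ and $(b\log N\log b)^3=o(\mu)$. Theorem 3.1, with padding, gives a set system of length $\mu$.

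Let $B_\mu$ be the multiset of (F4) with $\epsilon=2^{-k}/\nu$, so that $\log|B_\mu|=O(k)$. Take $\mathrm{Ext}$ from (F2). Take $\mathrm{Dis}$ from (F3) with $s=2^{-cb^2/2}$, so that $J=J_\mu=O(\mu/b^2)$.

*The graph.* A *hint* $e$ consists of one element $e_{\mu,j}\in B_\mu$ for each scale $\mu$ and each $j\in[J_\mu]$. There are $2^H$ hints, where

$$H=\sum_\mu O(\mu b^{\delta-1})=O(M^{2/3+2\delta}).$$

The vertices on each side are the pairs $(v,e)$ with $v\in\mathbb F_2^\nu$ and $e$ a hint. Thus $n=2^{\nu+H}$.

At scale $\mu$, let $v'$ be the first $\mu$ bits of $v$, and let $v''$ be the next $A_0\mu$ bits. Let $v^\circ$ be $v$ with its first $\mu$ bits set to zero. Define two sets of points:

$$\mathrm{Out}_\mu(v)=\{v'+\mathrm{Ext}(v^\circ,j):\text{all }j\},$$

$$\mathrm{In}_\mu(v,e)=\bigcup_{j\in[J_\mu]}\big(\text{the block with index }v'+\mathrm{Dis}(v'',j)+e_{\mu,j}\big).$$

Join two vertices on opposite sides if, at every scale, the Out set of each is disjoint from the In set of the other. The construction takes time $2^{O(\nu)}$, which is quasipolynomial in $N$.

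*Satisfiable formulas.* Let $S_\mu$ be the set from Theorem 3.1(a), and choose $v$ at random. Because of the shift by $v'$, each listed point of $\mathrm{Out}_\mu(v)$ is uniform. So $\mathrm{Out}_\mu(v)$ meets $S_\mu$ with probability at most $\nu^{O(1)}b^{-\log b}$. This is $o(1/\nu)$, because $b\ge\log N$ and $\nu=(\log N)^{O(1)}$.

Let $\beta\ge2^{-k}$ be the fraction of blocks inside $S_\mu$. For a uniform index $i$, consider the fraction of $e\in B_\mu$ for which block $i+e$ lies in $S_\mu$. It has mean $\beta$ and, by Parseval's identity, variance at most $\epsilon^2\beta$. It is therefore zero with probability at most $\epsilon^2/\beta\le\nu^{-2}$.

Each index $v'+\mathrm{Dis}(v'',j)$ is uniform, and there are $O(\nu)$ pairs $(\mu,j)$. Hence at least half of the strings $v$ have a hint $e$ such that, at every scale, $\mathrm{In}_\mu(v,e)\subseteq S_\mu$ and $\mathrm{Out}_\mu(v)\cap S_\mu=\emptyset$. These vertices form a biclique with at least $n/2^{H+1}$ vertices on each side.

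*Unsatisfiable formulas.* Take a biclique, and let $U$ and $U'$ be the sets of strings $v$ that occur on its two sides. By symmetry, assume $|U|\le|U'|$. We claim that at every scale

$$|U|\ge2^{3\mu}\quad\Longrightarrow\quad|U'|\le2^{\nu-3A_0\mu/4}.\tag{A.9}$$

Indeed, at least $2^{2\mu}$ members of $U$ share the same $v'$. By (F2), their Out sets cover at least $3/4$ of the points. Let $S$ be the set of uncovered points. Every In set at scale $\mu$ on the other side of the biclique lies in $S$.

Let $I$ be the set of indices $i$ such that block $i+e$ lies in $S$ for some $e\in B_\mu$. By Theorem 3.1(b), $I$ has density at most $|B_\mu|2^{-cb^2}<s$. Every $v\in U'$ has $\mathrm{Dis}(v'',j)\in I+v'$ for all $j$. For each $v'$, (F3) leaves fewer than $2^{A_0\mu/4}$ possibilities for $v''$. This proves (A.9).

If $|U|<2^{3\mu}$ at the smallest scale, then $|U||U'|\le2^{\nu+6M^{2/3}}$. Otherwise, let $\mu$ be the largest scale with $|U|\ge2^{3\mu}$.

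- If $\mu<M$, then $|U|<2^{6\mu}$, and (A.9) gives $|U'|\le2^{\nu-6\mu}$.
- If $\mu=M$, then (A.9) gives $|U|\le|U'|\le2^{(A_0/4+1)M}\le2^{\nu/2}$.

In both cases $|U||U'|\le2^\nu$. Allowing for hints, every biclique has at most $2^{2H}|U||U'|\le n\,2^{H+6M^{2/3}}$ edges.

Finally, $H+6M^{2/3}\le(\log n)^{2/3+\varepsilon}$ for large $N$. Both (a) and (b) follow. □

### Proof of Theorem 5.1

Apply Theorem 4.1 with $\varepsilon/2$. Let the graph have $n_0$ vertices on each side, and put $g=2^{(\log n_0)^{2/3+\varepsilon/2}}$. Make a tuple for each left vertex and an attribute for each nonisolated right vertex, with a 1 for each edge. Add all-zero tuples until there are $n=\lceil1/\alpha\rceil n_0$ tuples. Then $p\le n$, and all frequencies lie in $[1/n,\alpha]$.

A restricted subcube $\varsigma$ gives a biclique with $e(\varsigma)=Obs(\varsigma)D(\varsigma)$ edges, and

$$e(\varsigma)\le L_{Quad}(\varsigma)\le e(\varsigma)\log n.$$

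If $D(\varsigma)=0$, both scores are zero. Otherwise $P\le1/2$. With $H_2$ denoting binary entropy,

$$L_{Lik}=L_{Quad}+(n-o)\log\frac1{1-P}-nH_2(o/n).$$

The added term and the subtracted term both lie in $[0,n]$. So either score satisfies

$$e(\varsigma)-n\le L(\varsigma)\le e(\varsigma)\log n+n.$$

If the formula is satisfiable, then $L(\varsigma_{Opt})\ge n_0^2/g^2-n$. An algorithm with the stated guarantee would return $\varsigma$ with

$$e(\varsigma)\ge\frac1{\log n}\left(\frac{2^{(\log n)^{2/3+\varepsilon}}}{n}\Big(\frac{n_0^2}{g^2}-n\Big)-n\right)>n_0g$$

for large $N$. If the formula is unsatisfiable, every $\varsigma$ has $e(\varsigma)\le n_0g$. Computing $e(\varsigma)$ would thus decide 3SAT in deterministic quasipolynomial time. □

### Proof of Observation 5.2

For each tuple, form the restricted subcube on all the attributes where that tuple has a 1, and return the best of these. Suppose that the optimum is positive, and take a tuple in $\varsigma_{Opt}$. Its subcube has $Obs\ge1$ and $P\le P(\varsigma_{Opt})$. Its score is therefore at least $L_{Quad}(\varsigma_{Opt})/n$. □
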